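# Guard bits versus iterations: sharp exponents for strongly convex optimization under entrywise gradient errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-point optimization, round-off is bounded entry by entry and tolerances are specified constraint by constraint. This paper determines the cost of meeting an entrywise tolerance ε on the projected gradient when each of the m gradient entries has a worst-case error u. We consider smooth strongly convex functions on boxes, with a fixed condition number of at least 2 and a fixed, sufficiently large entrywise bound on the initial distance. If ε/(2u) > 1 is not an integer, the optimal number of gradient evaluations is $m^{1/\lfloor \varepsilon/2u\rfloor}$, up to a logarithmic factor. If ε < 2u, it is at least exponential in m. A polylogarithmic number of evaluations needs $(1+o(1))\log_2\log m$ guard bits, and this many suffice. The lower bounds hold for all randomized algorithms and use non-quadratic functions. The upper bounds come from an accelerated method with a growing dead zone. For strictly convex quadratic programs we implement it in fixed-point arithmetic. Its last multiplier defines the exact solution of a program whose constraints are each relaxed by at most ε, provided a multiplier bound holds for all such relaxations.

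*Keywords:* Fixed-point arithmetic, Convex optimization, Oracle complexity, Predictive control

## 1. Introduction

Two numbers must be fixed before an optimization-based controller is deployed on an embedded device: the iteration count of its solver and the word length of its arithmetic. Suppose that one evaluation of the m constraint residuals is accurate to u in each entry, and that every constraint must be resolved to ε. We call $\log_2(\varepsilon/u)$ the number of *guard bits*. They are the part of the word spent on the amplification of round-off by the solver.

Patrinos, Guiggiani, and Bemporad (2015) certified a dual gradient projection method for model predictive control in fixed-point arithmetic, and asked for the best trade-off between convergence rate and round-off. Their asymptotic infeasibility bound is at least $2D\epsilon_\xi$. Here $D\ge\sqrt m$ bounds the multipliers, and $\epsilon_\xi$ is $\sqrt m$ times an entrywise error, so the certificate spends about $\log_2 m$ bits on changing norms. Related fixed-point analyses are given by Jerez et al. (2014) and by Krupa, Inverso, Tribastone, and Bemporad (2024).

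The theory of inexact oracles (d'Aspremont, 2008; Devolder, Glineur, & Nesterov, 2014) measures the error in aggregate; see Berahas, Cao, and Scheinberg (2026) for a recent review. The lower bound of Devolder et al. concerns the loss of acceleration and does not address the dependence on m. Other results describe particular iterations. Higham and Knight (1993) give componentwise error bounds for stationary linear methods. Li and De Sa (2019) replace the dimension by $\ell_1$ constants in cost bounds for low-precision stochastic gradient descent. Kim and Park (2026) show that stochastically rounded gradient descent can take exponentially long to hit a grid minimizer. To our knowledge, the best entrywise accuracy attainable by an arbitrary method within a given number of iterations has not been determined.

### 1.1. Contribution

We settle this question for smooth strongly convex problems with a fixed condition number of at least 2 and a sufficiently large fixed bound on the initial distance.

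- If $2ju<\varepsilon<2(j+1)u$ with $j\ge1$, the optimal number of gradient evaluations is between constant multiples of $(m/\log m)^{1/j}$ and $m^{1/j}$. If $\varepsilon<2u$, it is at least exponential in m (Theorem 10). Each extra guard bit thus roughly halves the exponent.
- For a polylogarithmic iteration count, $(1+o(1))\log_2\log m$ guard bits are necessary and sufficient (Corollary 11).
- For a strictly convex quadratic program (QP), whose dual need not be strongly convex, the method runs in fixed-point arithmetic at an accelerated rate with doubly logarithmic guard bits (Theorem 12). Hard constraints require a multiplier bound that stays valid when the constraints are relaxed by ε.

The lower bounds apply to methods that see only gradients, with worst-case entrywise errors, and that return a single point with a small projected gradient. We do not claim them for quadratic costs, for a specific rounding rule, or for the feasibility of averaged primal iterates.

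Several ingredients are known. The inner iteration is a standard accelerated scheme (Nesterov, 2005; Tseng, 2008). Dead zones have been studied in optimization as dry friction (Adly & Attouch, 2020). The lower bound hides information along random chains, as in Carmon, Duchi, Hinder, and Sidford (2020). Its switching rule adapts the path construction for Brouwer fixed points of Hirsch, Papadimitriou, and Vavasis (1989); see also Rubinstein (2016). The new elements are the staged growth of the dead zone and the nested random sets that force it.

### 1.2. Structure of the paper

Section 2 introduces the model. Section 3 analyzes the algorithm, and Section 4 proves the matching lower bound. Section 5 treats QPs in fixed-point arithmetic, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A'$ for the transpose, $\mathbf 1$ for the vector of ones, and $\Pi_Y$ for the projection on Y. A *box* is a product of closed, possibly unbounded intervals. The dead-zone map is $\mathrm{dz}_\lambda(v)_i=\operatorname{sign}(v_i)[|v_i|-\lambda]_+$.

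## 2. Motivation

Consider the problem

$$\text{minimize } \Phi(y)\quad\text{subject to } y\in Y,\tag{1}$$

where $Y\subseteq\mathbb R^m$ is a box and $\Phi:\mathbb R^m\to\mathbb R$ is μ-strongly convex with an L-Lipschitz gradient, both in the Euclidean norm. Put $\kappa=L/\mu$. We are given $y_0\in Y$ such that the solution satisfies $\|y^\star-y_0\|_\infty\le d$. In a dual method, y is the multiplier and $\nabla\Phi(y)$ is the vector of constraint slacks.

**Definition 1.** A *u-oracle* answers a query $y\in\mathbb R^m$ with a vector $s(y)$ such that $\|s(y)-\nabla\Phi(y)\|_\infty\le u$. The *residual* of $y\in Y$ is

$$\operatorname{res}(y)=L\,\big\|y-\Pi_Y\big(y-\tfrac1L\nabla\Phi(y)\big)\big\|_\infty .$$

For $Y=\mathbb R^m$ the residual is $\|\nabla\Phi(y)\|_\infty$. With exact gradients and fixed $L,\mu,d,\varepsilon$, gradient projection reaches $\operatorname{res}(y)\le\varepsilon$ in $O(\log m)$ steps.

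Round-off changes this, because errors spread over all coordinates can collect in one. Let $e_1$ be the first unit vector, $v=(\mathbf 1-e_1)/\sqrt{m-1}$, and

$$\Phi(y)=\tfrac{3L}{8}\|y\|^2+\tfrac L4(e_1'y)(v'y),$$

so that $\kappa=2$. In the last step of the iteration $y\mapsto y-s(y)/L$, the errors $\pm u(\mathbf 1-e_1)$ lead to values of $\partial_1\Phi$ that differ by $u\sqrt{m-1}/2$. One of them leaves a residual of at least $u\sqrt{m-1}/4$, however long the method has run.

## 3. Dead-zone gradient projection

We charge a price θ per unit of $\ell_1$ movement, which absorbs entrywise errors. For $\theta\ge0$ and $y\in Y$, define the *excess*

$$\mathcal E_\theta(y)=\max_{w\in Y}\{\Phi(y)-\Phi(w)-\theta\|w-y\|_1\}\ \ge 0 .$$

By strong convexity, the maximizer w satisfies

$$\tfrac\mu2\|w-y\|^2\le\mathcal E_\theta(y).\tag{2}$$

**Lemma 2.** *For $y\in Y$ and $\theta\ge0$, $\operatorname{res}(y)\le\theta+\sqrt{2L\,\mathcal E_\theta(y)}$.*

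**Proof.** Suppose $r=\operatorname{res}(y)>\theta$, attained at coordinate i. Then $|\partial_i\Phi(y)|\ge r$, and $y_i$ can move by $r/L$ in the descent direction without leaving Y. Moving it by $t=(r-\theta)/L$ gives $\mathcal E_\theta(y)\ge t(r-\theta)-Lt^2/2=(r-\theta)^2/(2L)$. □

### 3.1. Inner iteration

**Definition 3.** A point $x\in Y$ is a *$(\theta,\omega)$-successor* of $y\in Y$ if, for all $w\in Y$,

$$\Phi(x)+\theta\|x-y\|_1\le\Phi(w)+(\theta+\omega)\|w-y\|_1+\tfrac\mu4\|w-y\|^2.\tag{3}$$

Let $K=\lceil\sqrt{8\kappa}\rceil$, $S_t=t(t+1)/2$ and $\lambda=\theta+u$. Starting from $x_0=v_0=y$ and $G_0=0$, compute for $t=1,\dots,K$

$$\begin{aligned}
\tilde x_t&=(S_{t-1}x_{t-1}+t\,v_{t-1})/S_t,\\
G_t&=G_{t-1}+t\,s(\tilde x_t),\\
v_t&=\Pi_Y\big(y-\tfrac1{2L}\mathrm{dz}_{S_t\lambda}(G_t)\big),\\
x_t&=(S_{t-1}x_{t-1}+t\,v_t)/S_t .
\end{aligned}\tag{4}$$

**Lemma 4.** *For any u-oracle and $\theta\ge0$, the point $x_K$ is a $(\theta,2u)$-successor of y.*

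**Proof.** Let $f_t$ be the exact linearization of Φ at $\tilde x_t$, and let $\xi_t=s(\tilde x_t)-\nabla\Phi(\tilde x_t)$. By separability, $v_t$ minimizes over Y the function

$$\psi_t(w)=L\|w-y\|^2+\sum_{i=1}^t i\,\big[f_i(w)+\xi_i'(w-y)+\lambda\|w-y\|_1\big].$$

We show by induction that $\psi_t(v_t)\ge S_t[\Phi(x_t)+\theta\|x_t-y\|_1]$. The case $t=0$ is trivial. Strong convexity of $\psi_{t-1}$ and $\|\xi_t\|_\infty\le u$ give

$$\psi_t(v_t)\ge\psi_{t-1}(v_{t-1})+L\|v_t-v_{t-1}\|^2+t\big[f_t(v_t)+\theta\|v_t-y\|_1\big].$$

Apply the induction hypothesis, $\Phi\ge f_t$, convexity of the norm, and $v_t-v_{t-1}=(S_t/t)(x_t-\tilde x_t)$. This yields

$$\psi_t(v_t)\ge S_t\Big[f_t(x_t)+\tfrac{LS_t}{t^2}\|x_t-\tilde x_t\|^2+\theta\|x_t-y\|_1\Big].$$

Since $S_t/t^2\ge1/2$, smoothness completes the induction. Finally, for $w\in Y$,

$$\psi_K(v_K)\le\psi_K(w)\le S_K\big[\Phi(w)+(\theta+2u)\|w-y\|_1\big]+L\|w-y\|^2,$$

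and $L/S_K\le\mu/4$. □

### 3.2. Growing the dead zone

We assign to a step from y to x the computable score

$$P=\omega\|x-y\|_1+\mu\|x-y\|^2 .$$

A small score certifies a small excess at a higher price. A large score uses up excess at a lower price.

**Lemma 5.** *Let x be a $(\theta,\omega)$-successor of y, and let $0<\gamma\le\min\{\theta,\omega\}$. Then*

$$\mathcal E_{\theta+\omega}(x)\le4P,\qquad \mathcal E_{\theta-\gamma}(x)\le\mathcal E_{\theta-\gamma}(y)-\frac{\gamma}{9\omega}P.\tag{5}$$

**Proof.** Let w attain $\mathcal E=\mathcal E_{\theta+\omega}(x)$. By (3) and the triangle inequality,

$$\mathcal E\le\omega\|x-y\|_1+\tfrac\mu4\|w-y\|^2\le\omega\|x-y\|_1+\tfrac{3\mu}8\|w-x\|^2+\tfrac{3\mu}4\|x-y\|^2 .$$

By (2), the right side is at most $P+\frac34\mathcal E$. This proves the first inequality.

Put $\Delta=\Phi(y)-\Phi(x)-\theta\|x-y\|_1$. Taking $w=y$ in (3) shows $\Delta\ge0$. Taking $w=(x+y)/2$ and using strong convexity gives $\mu\|x-y\|^2\le8\Delta+8\omega\|x-y\|_1$. Hence

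$$P\le\frac{9\omega}\gamma\big(\Delta+\gamma\|x-y\|_1\big).$$

The triangle inequality in the definition of the excess gives

$$\mathcal E_{\theta-\gamma}(x)\le\mathcal E_{\theta-\gamma}(y)-\big(\Delta+\gamma\|x-y\|_1\big),$$

and the second inequality follows. □

The complete method has parameters $0<\gamma\le\omega$ and positive integers j and R.

1. From $y_0$, take $W=\lceil7\ln(2+\mu d/\omega)\rceil$ consecutive $(0,\omega)$-successors. Call the last one $y^{(0)}$.
2. For $i=1,\dots,j$, set $\theta_i=i(\omega+\gamma)-\omega$ and take R consecutive $(\theta_i,\omega)$-successors from $y^{(i-1)}$. Let $y^{(i)}$ be the end point of the step with the smallest score.
3. Return $y^{(j)}$.

**Theorem 6** (Upper bound). *The output satisfies*

$$\mathcal E_{j(\omega+\gamma)}(y^{(j)})\le\Big(\frac{36\,\omega}{\gamma R}\Big)^{j}\,\frac{9m\omega^2}\mu .\tag{6}$$

*In particular, $\operatorname{res}(y^{(j)})\le j\omega+(j+1)\gamma$ whenever*

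$$R\ge\frac{36\,\omega}\gamma\Big(\frac{18\kappa m\omega^2}{\gamma^2}\Big)^{1/j}.\tag{7}$$

*With iteration (4), one has $\omega=2u$ and the method makes $K(W+jR)$ oracle calls.*

**Proof.** For a step of the first phase, take $w=y^\star$ in (3) and write $r=\|y-y^\star\|$. Then

$$\mathcal E_0(x)\le\omega\sqrt m\,r+\tfrac\mu4r^2\le\tfrac34\cdot\tfrac\mu2r^2+\tfrac{2m\omega^2}\mu .$$

In the first step $r^2\le md^2$, and afterwards $\mu r^2/2\le\mathcal E_0(y)$. Therefore

$$\mathcal E_0(y^{(0)})\le(3/4)^W\mu md^2/2+8m\omega^2/\mu\le9m\omega^2/\mu .$$

In stage i we have $\theta_i-\gamma=(i-1)(\omega+\gamma)$. Summing the second inequality of (5) bounds the smallest score by $\frac{9\omega}{\gamma R}\mathcal E_{\theta_i-\gamma}(y^{(i-1)})$. The first inequality of (5) then gives

$$\mathcal E_{i(\omega+\gamma)}(y^{(i)})\le\frac{36\,\omega}{\gamma R}\,\mathcal E_{(i-1)(\omega+\gamma)}(y^{(i-1)}),$$

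which proves (6). Under (7) the right side of (6) is at most $\gamma^2/(2L)$, and Lemma 2 applies. □

## 4. Optimality of the trade-off

Each stage gives up about 2u of accuracy and divides the excess by a constant multiple of R. We now show that no method does substantially better.

The hard function adds about 2u to the gradient on each member of a nested family of coordinate sets. The oracle conceals the next set of the family by reporting the midpoint of the two possible gradient values. Whenever the algorithm compensates for the offset on one set, another set is switched on.

Throughout this section, $\chi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. It is $C^2$, strictly increasing on $[0,1]$, and satisfies $|\chi'|\le2$ and $|\chi''|\le6$.

### 4.1. A switching rule

The outermost sets will be eight fixed blocks of coordinates, each reused with many sign patterns. The rule below decides which patterns are switched on.

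Consider integer *labels* $\ell\ge-7$. Label ℓ belongs to the block $B(\ell)\in\{1,\dots,8\}$ congruent to ℓ modulo 8. The labels $-7,\dots,0$ are the *defaults*. Let $a=(a_\ell)$ be a finitely supported sequence in $[0,1]$, where $a_\ell=1$ will mean that pattern ℓ has been compensated. Call a *exclusive* if each block has at most one label with $a_\ell>0$.

For integers $r\ge0$, put

$$D_r=\sum_{\ell=r-7}^r(1-a_\ell),\qquad D_{\min}=\min_rD_r .$$

The sums for r and r′ use different labels in $\min\{|r-r'|,8\}$ blocks. For exclusive a it follows that

$$D_r+D_{r'}\ge\min\{|r-r'|,8\}.\tag{8}$$

For $i=1,2$ let $U_i=1-\prod_r\chi(D_r-i)$. Thus $U_i=1$ if $D_{\min}\le i$, and $U_i=0$ if $D_{\min}\ge i+1$. When $D_{\min}<4$, set

$$\bar r=\frac{\sum_r r\,\chi(4-D_r)}{\sum_r\chi(4-D_r)},\qquad\rho=\bar r+12(2U_1-1),$$

and define the *gate* of a label $\ell\ge1$ by

$$g_\ell=\big[\chi(\rho-\ell+1)-\chi(\rho-\ell-7)\big]\,\chi\big(8U_2-B(\ell)+1\big).\tag{9}$$

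This vanishes for $3\le D_{\min}<4$, and we extend it by zero to $D_{\min}\ge4$. Within a block the brackets telescope, so these gates sum to at most one. We choose the gate of the default label so that the gates of each block sum to exactly one.

**Lemma 7.**

*(i) If $N\ge0$ is an integer and $a_\ell=0$ for all $\ell>N$, then $g_\ell=0$ for all $\ell>N+15$.*

*(ii) If a is exclusive, some label has $g_\ell=1$ and $a_\ell<1$.*

**Proof.** The bracket in (9) equals one for $\rho-7\le\ell\le\rho$. It vanishes for $\ell\ge\rho+1$ and for $\ell\le\rho-8$.

In (i), $D_r\ge4$ for $r\ge N+4$. Hence $\rho\le N+15$ whenever ρ is defined, which proves the claim.

For (ii), suppose that $g_\ell=1$ always implies $a_\ell=1$.

First let $D_{\min}\le2$, so that the last factor in (9) is one. Put $r=\max\{\lfloor\rho\rfloor,0\}$. The labels $r-6,\dots,r$ have gate one, so $D_r\le1$ and $U_1=1$. By (8), $\bar r\ge r-4$. Thus $\rho\ge r+8$, contradicting $\rho<r+1$.

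Now let $D_{\min}>2$, so that $U_1=0$. If $D_{\min}\ge3$ or $\rho\le0$, all defaults have gate one. Then $D_0=0$, a contradiction. Otherwise choose r with $D_r<3$. By (8), $\bar r\le r+6$, so $0<\rho\le r-6$. The five labels $r-4,\dots,r$ are therefore positive and have gate zero.

Each of the two factors in (9) is fractional in at most one block. So at least three of these five labels share a block with a different label of gate one. By exclusivity, these three have $a_\ell=0$. Hence $D_r\ge3$, a contradiction. □

### 4.2. The hard instances

We first take $u=1$, $L=4/3$ and $y_0=0$. Fix integers $j\ge0$ and $k\ge1$, and a number $\eta\in(0,1]$. Set

$$J=j+1,\quad\delta=\frac\eta{2J+2},\quad c=1-\delta,\quad\tau=\frac1{20J},$$

$$\Gamma=\lceil C_1J^8/\delta^2\rceil,\quad m_J=\lceil C_1J^3\ln(2k)\rceil,\quad m_0=\Gamma^J(k+1)^jm_J,$$

where $C_1$ is a sufficiently large absolute constant. Assume $m\ge8m_0$ and fix eight disjoint blocks of $m_0$ coordinates.

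*Random data.* Independently for each label $-7\le\ell\le15(k+1)$, draw independent uniform signs $\sigma_{\ell,i}$ on block $B(\ell)$ and a tree of coordinate sets $I_\nu$, as follows.

- The root has depth 0, and its set is the whole block.
- A node of depth less than j has $k+1$ children, of *ranks* $1,\dots,k+1$.
- A node of depth j has a single child, called a *tip*.
- The sets of the children are uniformly random disjoint subsets of the parent's set. They have equal size and together fill a fraction $1/\Gamma$ of it.

Each tip then has $m_J$ elements.

*Triggers.* The *activity* of a node ν of tree ℓ is

$$\alpha_\nu(y)=\frac1{|I_\nu|}\sum_{i\in I_\nu}\chi(-\sigma_{\ell,i}\,y_i/\delta).$$

Write $\alpha_\ell$ for the activity of the root. Let $a_\ell(y)=\chi(10\alpha_\ell(y)-8)$, with $a_\ell=0$ for $\ell>15(k+1)$, and let $g_\ell(y)$ be the resulting gates.

A node ν with parent π and preceding sibling $\nu^-$ has the *trigger*

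$$T_\nu=\chi\big((\alpha_{\nu^-}-\alpha_\pi)/\tau-1\big).$$

Nodes of rank one have $T_\nu=1$, and tips have $T_\nu=0$. Put $\Theta_\nu=g_\ell$ at the root and $\Theta_\nu=\Theta_\pi T_\nu$ elsewhere.

*Function and oracle.* For a coordinate i in block $B(\ell)$, let $\nu_0,\dots,\nu_q$ be the nodes of tree ℓ whose sets contain i, in order of depth. Define

$$H_{\ell,i}=2c\sum_{t=0}^{q-1}\Theta_{\nu_t},\qquad\hat H_{\ell,i}=c\,g_\ell+2c\sum_{t=1}^{q}\Theta_{\nu_t}.$$

Let $\varphi(0)=0$ and $\varphi'(t)=1-\chi(|t|/(24J)-1)$. Then $0\le\varphi'\le1$, $|\varphi|\le48J$ and $|\varphi''|\le1/(12J)$. With sums over the pairs for which i lies in block $B(\ell)$, set

$$\Phi(y)=\tfrac12\|y\|^2+\sum_{\ell,i}H_{\ell,i}(y)\,\varphi(\sigma_{\ell,i}y_i),\tag{10}$$

$$s_i(y)=y_i+\sum_\ell\sigma_{\ell,i}\,\hat H_{\ell,i}(y)\,\varphi'(\sigma_{\ell,i}y_i).\tag{11}$$

Call the data *regular* if any two sign vectors on the same block agree on at most a fraction 0.6 of it. Two roots on the same block then satisfy $\alpha_\ell+\alpha_{\ell'}\le1.6$, so $a(y)$ is exclusive for every y.

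**Proposition 8.** *For regular data, Φ is $C^2$ with $\frac23I\preceq\nabla^2\Phi\preceq\frac43I$, and*

$$\Big|\partial_i\Phi(y)-y_i-\sum_\ell\sigma_{\ell,i}H_{\ell,i}(y)\varphi'(\sigma_{\ell,i}y_i)\Big|\le\delta\tag{12}$$

*for all y and i. Moreover, (11) is a 1-oracle, and the unconstrained minimizer satisfies $\|y^\star\|_\infty\le2J$.*

**Proof.** Fix y and a direction w. Dots denote derivatives at y along w, and $\langle v\rangle_I$ is the mean of v over I. Constants in $O(\cdot)$ are absolute. Every activity satisfies

$$|\dot\alpha_\nu|\le2\langle|w|\rangle_{I_\nu}/\delta,\qquad|\ddot\alpha_\nu|\le6\langle w^2\rangle_{I_\nu}/\delta^2 .$$

*Gates.* The gates are $C^2$, because (9) is $C^2$ on $\{D_{\min}<4\}$ and vanishes on $\{D_{\min}\ge3\}$. By (8), the indices with $D_r<4$ lie among eight consecutive integers. All other indices enter through values of χ at which $\chi'=\chi''=0$.

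If $D_{\min}\ge3$, the first two derivatives of every gate vanish. Otherwise the denominator of $\bar r$ is at least one. The chain rule therefore gives

$$|\dot g_\ell|\le O(\delta^{-1})\max_B\langle|w|\rangle_B,\qquad|\ddot g_\ell|\le O(\delta^{-2})\max_B\langle w^2\rangle_B,$$

with maxima over the eight blocks. Apart from the eight defaults and the nine labels $\lfloor\rho\rfloor-7,\dots,\lfloor\rho\rfloor+1$, every gate vanishes at y together with its first two derivatives. So at most 17 trees contribute at y.

*One tree.* Fix ℓ and omit it from the notation. If i lies in no child of the root, then $H_i\equiv0$; let $\mathcal I_i$ be empty in this case. Otherwise let $\mathcal I_i$ consist of the eight blocks and the sets whose activities enter the triggers in $H_i$.

The function $H_i/(2c)$ is a sum of at most J products, each of at most J gates or triggers with values in $[0,1]$. Using $\langle|w|\rangle_I^2\le\langle w^2\rangle_I$, we obtain

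$$|\dot H_i|\le\Lambda\max_{I\in\mathcal I_i}\langle|w|\rangle_I,\qquad|\ddot H_i|\le\Lambda^2\max_{I\in\mathcal I_i}\langle w^2\rangle_I,\tag{13}$$

where $\Lambda=O(J^2/(\delta\tau))=O(J^3/\delta)$ and an empty maximum is zero.

A trigger $T_\nu$ enters $H_i$ only if i lies in a child of ν. Hence a set I belongs to $\mathcal I_i$ for at most $|I|/\Gamma$ indices i as a preceding sibling, and for at most $|I|/\Gamma$ indices as a parent or block. Each coordinate lies in at most J of the sets that occur. For every nonnegative vector v, therefore,

$$\sum_i\max_{I\in\mathcal I_i}\langle v\rangle_I\le\frac{2J}\Gamma\|v\|_1.\tag{14}$$

Combining (13), (14) and the Cauchy–Schwarz inequality gives

$$\begin{aligned}
\sum_i|\dot H_i\,\varphi(\sigma_iy_i)|&\le96J^2\Lambda\,\Gamma^{-1}\|w\|_1,\\
2\sum_i|\dot H_i\,w_i|+\sum_i|\ddot H_i\,\varphi(\sigma_iy_i)|&\le\big(2\Lambda\sqrt{2J/\Gamma}+96J^2\Lambda^2\Gamma^{-1}\big)\|w\|^2 .
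\end{aligned}$$

For large $C_1$, the right sides are at most $\delta\|w\|_1/17$ and $\|w\|^2/102$.

*All trees.* Summing the first estimate over the contributing trees proves (12). The second bounds by $\|w\|^2/6$ the terms of the second derivative in which some $H_{\ell,i}$ is differentiated. The gates of a block sum to one, so $\sum_\ell H_{\ell,i}\le2cJ$. The terms containing $\varphi''$ thus contribute at most $\|w\|^2/6$ as well. Hence $\|\nabla^2\Phi-I\|\le1/3$.

Finally, $H_{\ell,i}-\hat H_{\ell,i}=c(g_\ell-2\Theta_{\nu_q})$ and $0\le\Theta_{\nu_q}\le g_\ell$. So $\sum_\ell|H_{\ell,i}-\hat H_{\ell,i}|\le c$, and by (12) the oracle error is at most $c+\delta=1$. At the minimizer, (12) gives $|y_i^\star|\le2cJ+\delta\le2J$. □

### 4.3. Bound on the number of iterations

We use Hoeffding's inequality (Hoeffding, 1963, Theorems 1 and 4). The mean of N variables in $[0,1]$ exceeds its expectation by more than t with probability at most $e^{-2Nt^2}$, if the variables are independent or are sampled without replacement from a finite population.

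**Theorem 9** (Lower bound). *There is an absolute constant C with the following property. Let $j\ge0$ and $k\ge1$ be integers and let $\eta\in(0,1]$. Suppose that $\kappa\ge2$, $Ld\ge3(j+1)u$, the box Y contains $\{y:\|y-y_0\|_\infty\le d\}$, and*

$$m\ge\big(C(j+1)^{10}/\eta^2\big)^{j+1}\,k^j\ln(2k).\tag{15}$$

*Then for every randomized algorithm making k oracle calls there are an instance of (1) and a u-oracle, given by a fixed function of the query, for which the output $y\in Y$ satisfies*

$$\operatorname{res}(y)>(2j+2-\eta)\,u$$

*with probability at least 3/4.*

**Proof.** With $L'=3L/4$, the change from $\Phi(y)$ to $(u^2/L')\Phi(L'(y-y_0)/u)$ reduces the claim to the normalization of Section 4.2, with $Y\supseteq[-2J,2J]^m$. Condition (15) ensures $m\ge8m_0$.

It suffices to show that, for a deterministic algorithm, with probability at least 3/4 the data are regular and the residual is large. Averaging over the random seed of the algorithm then yields one regular instance on which it fails with probability at least 3/4.

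*A truncated run.* Let $\mathcal R_t$ consist of the non-tip nodes of the trees $\ell\le15t$ whose path from the root uses only ranks at most t. Answer the t-th query by (11), with two changes: replace $a_\ell$ by zero for $\ell>15(t-1)$, and keep only the terms of nodes in $\mathcal R_t$.

Denote the queries of this run by $y^1,\dots,y^k$ and its output by $y^{k+1}$. Then $y^t$ depends only on the signs of labels $\ell\le15(t-1)$ and on the sets of nodes in $\mathcal R_{t-1}$.

Consider the event that the data are regular and that, for all $t\le k+1$,

- (a) $\alpha_\ell(y^t)\le0.8$ for every root with $\ell>15(t-1)$;
- (b) $\alpha_\nu(y^t)\le\alpha_\pi(y^t)+\tau$ for every node ν, with parent π, that is a tip or has rank at least t.

A given pair of sign vectors violates regularity with probability at most $e^{-0.02m_0}$. In (a), the signs are independent of $y^t$ and each summand has expectation at most 1/2. The failure probability is at most $e^{-0.18m_0}$.

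For (b), condition on all signs and on all sets outside the subtrees of the children of π of rank at least t. If ν is a tip, condition on everything except $I_\nu$. This determines $y^t$ and $I_\pi$. The set $I_\nu$ is then uniform in a known subset of $I_\pi$ of relative size at least $1-1/\Gamma$. So the conditional mean of $\alpha_\nu(y^t)$ is at most

$$\alpha_\pi(y^t)+2/\Gamma\le\alpha_\pi(y^t)+\tau/2,$$

and the failure probability is at most $e^{-m_J\tau^2/2}$.

This last bound dominates the other two, and there are at most $300(k+1)^{j+2}$ conditions. For large $C_1$, the event has probability at least 3/4. Assume from now on that it occurs.

*The true run equals the truncated run.* By (a), truncation does not alter the gates at $y^t$. By Lemma 7(i), they vanish for $\ell>15t$. By (b), every node of rank greater than t has trigger zero at $y^t$. Thus $\Theta_\nu(y^t)=0$ outside $\mathcal R_t$, and the truncated answer equals $s(y^t)$. By induction the two runs coincide.

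*The output has a large residual.* Evaluate everything at $y=y^{k+1}$. Lemma 7 provides a label $\ell\le15(k+1)$ with $g_\ell=1$ and $\alpha_\ell<0.9$.

Descend its tree from the root to depth j. At each node π, move to the first child with $\alpha_\nu<\alpha_\pi+2\tau$. Such a child exists, since the child of rank $k+1$ qualifies by (b). Its trigger equals one, because either it has rank one or its preceding sibling does not qualify. The tip below the last node has activity less than $0.9+(2j+1)\tau<1$. It therefore contains a coordinate i with $\sigma y_i>-\delta$, where $\sigma=\sigma_{\ell,i}$.

For this coordinate $H_{\ell,i}=2cJ$, and all other gates of the block are zero. If $\sigma y_i\le24J$, then $\varphi'(\sigma y_i)=1$ and (12) gives

$$\sigma\,\partial_i\Phi(y)>2cJ-2\delta=2J-\eta .$$

If $\sigma y_i>24J$, then (12) gives $\sigma\,\partial_i\Phi(y)>24J-\delta>2J$. In both cases $y_i$ can move by $2J-\delta$ in the descent direction within Y, and $L(2J-\delta)\ge2J$. Hence $\operatorname{res}(y)>2J-\eta$. □

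These instances arise as dual problems. Take $y_0=d\mathbf 1$ and $Y=\mathbb R^m_+$. Then (1) is the dual of minimizing the smooth, strongly convex conjugate $\Phi^*(z)$ subject to $z\ge0$, which belongs to the class of Patrinos et al. (2015, Section 4).

### 4.4. Optimal exponent and number of guard bits

Let $\mathcal N(m)$ be the least number of oracle calls with which a randomized algorithm attains $\operatorname{res}(y)\le\varepsilon$ with probability at least 1/2, for every instance of (1) and every u-oracle. The value ∞ is allowed.

**Theorem 10.** *Fix $L,\mu,d,u,\varepsilon$ and put $j=\lfloor\varepsilon/2u\rfloor$. Assume $\kappa\ge2$ and $Ld\ge3(j+1)u$. There are $c_1,c_2>0$, independent of m, such that the following hold for all large m.*

*(i) If $j\ge1$ and $\varepsilon>2ju$, then*

$$c_1(m/\ln m)^{1/j}\le\mathcal N(m)\le c_2\,m^{1/j}.$$

*The upper bound is attained by a deterministic method.*

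*(ii) If $\varepsilon<2u$, then $\mathcal N(m)\ge e^{c_1m}$.*

**Proof.** For the upper bound, apply Theorem 6 with $\omega=2u$ and $\gamma=\min\{2u,(\varepsilon-2ju)/(j+1)\}$. For the lower bounds, apply Theorem 9 with $\eta=\min\{1,\,2j+2-\varepsilon/u\}$ and solve (15) for k. □

**Corollary 11.** *Fix $L,\mu,d,\varepsilon$ with $\kappa\ge2$ and $Ld\ge5\varepsilon$, and fix $\beta>1$. Let $\mathcal G(m)$ be the infimum of $\log_2(\varepsilon/u)$ over those u for which $\mathcal N(m)\le(\ln m)^\beta$. As $m\to\infty$,*

$$\log_2\ln m-\log_2\ln\ln m-O(1)\le\mathcal G(m)\le\log_2\ln m+O(1).$$

**Proof.** In Theorem 6 take $\gamma=\omega=2u$, $j=\lceil\ln(18\kappa m)\rceil$ and $R=98$, which exceeds 36e. With $u=\varepsilon/(4j+2)$, the residual is at most ε after $O(\ln m)$ calls.

Conversely, suppose that $k=\lfloor(\ln m)^\beta\rfloor$ calls suffice. Decreasing u only helps the algorithm, so we may assume $\varepsilon\ge2u$. Take $j=\lceil\varepsilon/2u\rceil$, $J=j+1$ and $\eta=1$. Then $3Ju\le5\varepsilon\le Ld$, so (15) must fail. This gives $m<(CJ^{10}k)^J$, whence $J=\Omega(\ln m/\ln\ln m)$. □

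## 5. Fixed-point dead-zone method for QPs

Consider

$$\text{minimize } V(z)=\tfrac12z'Qz+q'z\quad\text{subject to } Az\le b,\tag{16}$$

with $Q\succ0$ and m constraints. Scale the problem so that $\|AQ^{-1}A'\|\le1/4$. The Lagrangian is minimized by $z_y=Ey+e$, where $E=-Q^{-1}A'$ and $e=-Q^{-1}q$.

Let $\varepsilon\le d$ be powers of two. We take $Y=[0,d]^m$, $y_0=0$, and the regularized dual cost Φ with gradient

$$\nabla\Phi(y)=b-Az_y+\tfrac\varepsilon2\mathbf 1+\mu y,\qquad\mu=\frac\varepsilon{4d}.\tag{17}$$

Thus we may use $L=1/2$ and $\kappa=2d/\varepsilon$.

### 5.1. Fixed-point implementation

Let the grid have spacing $h=2^{-p}\le\varepsilon/2$. Let ζ be an integer such that, at grid points of Y, the hardware computes $b-Az_y$ with entrywise error at most $(\zeta-2)h$. For exactly representable data and rounding to nearest, one can take

$$\zeta=2+\big\lceil(n_A+\|A\|_\infty n_E)/2\big\rceil .$$

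Here $n_A$ and $n_E$ are the largest numbers of nonzeros in a row of A and E. Both can be replaced by one if inner products are accumulated exactly and rounded once. Put $u=\zeta h$.

Given a grid point y and a multiple $\theta\ge0$ of h, run (4) with $\lambda=\theta+3u$ as follows.

1. Evaluate (17) only at $v_0,\dots,v_K$, rounding $\mu v_t$ to the grid.
2. The gradient is affine, and $\tilde x_t$ and $x_K$ are weighted means of the $v_i$. Obtain $s(\tilde x_t)$ and $s(x_K)$ by rounding the same means of the computed gradients. Their entrywise error is at most $u-h$.
3. Since $2L=1$, the vectors $G_t$, $v_t$ and $S_tx_t$ lie on the grid and are computed exactly.
4. Round $x=x_K$ to a grid point $\hat x$. For each i, choose the grid neighbor t of $x_i$ that minimizes $s_i(x)\,t+(\theta+u)|t-y_i|$, keeping $x_i$ if it is on the grid.

The function minimized in step 4 is affine on each grid cell. Hence

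$$s(x)'(\hat x-x)\le(\theta+u)\big(\|x-y\|_1-\|\hat x-y\|_1\big).$$

Smoothness and $|\hat x_i-x_i|\le h$ give

$$\Phi(\hat x)\le\Phi(x)+s(x)'(\hat x-x)+u\|\hat x-x\|_1 .$$

Adding these inequalities and using the triangle inequality, we obtain

$$\Phi(\hat x)+\theta\|\hat x-y\|_1\le\Phi(x)+(\theta+2u)\|x-y\|_1 .$$

By Lemma 4, x is a $(\theta+2u,2u)$-successor of y. Therefore $\hat x$ is a $(\theta,4u)$-successor of y that lies on the grid.

### 5.2. Number of fractional bits

**Theorem 12.** *In the setting above, let $j=\lceil\ln(288\,m\zeta d/\varepsilon)\rceil$ and suppose that*

$$p\ge\log_2\frac\zeta\varepsilon+\log_2(2j+1)+4.\tag{18}$$

*Run the method of Section 3.2 with the successors of Section 5.1, $\gamma=\omega=4u$ and $R=98$. It uses $O\big(\sqrt{d/\varepsilon}\,(j+\log(2^p\varepsilon))\big)$ products with A and E. For its output y there is a vector $\hat b$ with $b\le\hat b\le b+\varepsilon\mathbf 1$ such that*

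$$z_y=\operatorname*{argmin}_z\ V(z)+d\,\|[Az-\hat b]_+\|_1.\tag{19}$$

*Suppose also that, for every right-hand side between b and $b+\varepsilon\mathbf 1$, problem (16) has an optimal multiplier in $[0,d]^m$. Then $z_y$ is the exact solution of (16) with right-hand side $\hat b$. In particular, $Az_y\le b+\varepsilon\mathbf 1$ and $V(z_y)$ does not exceed the optimal value of (16).*

**Proof.** The method evaluates (17) at most $(K+1)(W+98j)$ times, which gives the count. By (6) and the choice of j,

$$\mathcal E_{2j\omega}(y)\le\exp(-j)\,9m\omega^2/\mu\le\omega h/2 .$$

Call coordinate i *blocked* if $y_i=0$ and $\partial_i\Phi(y)\ge0$, or if $y_i=d$ and $\partial_i\Phi(y)\le0$. Since y is on the grid, any other coordinate can move by h in the descent direction. For such a coordinate,

$$h\big(|\partial_i\Phi(y)|-2j\omega\big)-h^2/4\le\omega h/2 .$$

Together with (18), this gives $|\partial_i\Phi(y)|\le(2j+1)\omega\le\varepsilon/4$.

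Let $r_i=0$ for blocked coordinates and $r_i=\partial_i\Phi(y)$ otherwise. Put $\hat b=b+\frac\varepsilon2\mathbf 1+\mu y-r$. Since $0\le\mu y_i\le\varepsilon/4$, we have $b\le\hat b\le b+\varepsilon\mathbf 1$.

The vector $\hat b-Az_y=\nabla\Phi(y)-r$ is positive only where $y_i=0$ and negative only where $y_i=d$. Combined with $Qz_y+q+A'y=0$, this is the optimality condition for (19).

If (16) with right-hand side $\hat b$ has a multiplier in $[0,d]^m$, its solution satisfies the same optimality condition. The minimizer in (19) is unique, so the two solutions coincide. □

The first term of (18) is what a single evaluation of the constraints needs under the error bound of Section 5.1. The remaining terms are $\log_2\ln(m\zeta d/\varepsilon)+O(1)$ guard bits. For the least admissible p, the number of products is $O(\sqrt{d/\varepsilon}\,\log(m\zeta d/\varepsilon))$. Forming $z_y$ on the device adds the round-off of one product with E.

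For soft constraints, as in (19), no assumption on the multipliers is needed. For hard constraints, our assumption is stronger than that of Patrinos et al. (2015), who need a bound only at the right-hand side being solved.

### 5.3. Number of integer bits

The matrix products are applied only to points of $[0,d]^m$ and their images. Their results are bounded by $\hat z=d\|E\|_\infty+\|e\|_\infty$ and $\|A\|_\infty\hat z+\|b\|_\infty$, up to round-off, as in Patrinos et al. (2015).

The weighted sums in (4) have total weight $S_K=O(d/\varepsilon)$. Their accumulators therefore need $\log_2(d/\varepsilon)+O(1)$ more integer bits, and they never enter a matrix product. Exact comparison of the scores takes a constant number of scalar registers with $O(\log(md/h))$ bits.

## 6. Conclusions and future work

Under worst-case entrywise gradient errors, the size of a strongly convex problem affects the iteration count even at condition number 2. The exponent of m is $1/\lfloor\varepsilon/2u\rfloor$ for non-integer $\varepsilon/2u>1$, and about $\log_2\log m$ guard bits restore a logarithmic count. A growing dead zone attains both bounds and has a fixed-point implementation for QPs.

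The constants have not been optimized, and the method has not been tested on hardware. The exponent at integer values of $\varepsilon/2u$ remains open, as does the question of whether the lower bound persists for correctly rounded gradients.

## References

Adly, S., & Attouch, H. (2020). Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM Journal on Optimization*, 30(3), 2134–2162.

Berahas, A. S., Cao, L., & Scheinberg, K. (2026). Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086.

Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 71–120.

d'Aspremont, A. (2008). Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19(3), 1171–1183.

Devolder, O., Glineur, F., & Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 37–75.

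Higham, N. J., & Knight, P. A. (1993). Componentwise error analysis for stationary iterative methods. In *Linear algebra, Markov chains, and queueing models* (pp. 29–46). Springer.

Hirsch, M. D., Papadimitriou, C. H., & Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 379–416.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 13–30.

Jerez, J. L., Goulart, P. J., Richter, S., Constantinides, G. A., Kerrigan, E. C., & Morari, M. (2014). Embedded online optimization for model predictive control at megahertz rates. *IEEE Transactions on Automatic Control*, 59(12), 3238–3251.

Kim, N., & Park, S. (2026). On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845.

Krupa, P., Inverso, O., Tribastone, M., & Bemporad, A. (2024). Certification of the proximal gradient method under fixed-point arithmetic for box-constrained QP problems. *Automatica*, 160, 111411.

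Li, Z., & De Sa, C. (2019). Dimension-free bounds for low-precision training. In *Advances in Neural Information Processing Systems 32*.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 127–152.

Patrinos, P., Guiggiani, A., & Bemporad, A. (2015). A dual gradient-projection algorithm for model predictive control in fixed-point arithmetic. *Automatica*, 55, 226–235.

Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. In *Proc. 57th IEEE Symposium on Foundations of Computer Science* (pp. 258–265).

Tseng, P. (2008). *On accelerated proximal gradient methods for convex–concave optimization*. Technical report, University of Washington.
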